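# One Mask for All Tasks: Replacing $k$ Gated Channels by $O(k^2\log m)$ Shared Ones under Gaussian Task Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Channel gating lets every task open its own $k$ channels of a shared backbone with $m$ channels. We ask how much this saves over pruning the backbone once for all tasks. We study one gated layer under squared loss, with arbitrary channel functions, an arbitrary gate, and output weights that each task may refit. For Gaussian task distributions, a single mask of $O(k^2\log(em/k))$ channels of the same backbone is at least as accurate as the gate. No incoherence or norm condition on the channels is needed. The result extends to sub-Gaussian tasks and, with two more logarithms, to log-concave tasks. For Gaussian tasks, the union of the masks of a few random nodes comes within a factor $1+\epsilon$ of the gate's error in expectation, so one communication round suffices. The square is necessary: for every fixed $\delta>0$ and $k^\delta\le\ln m\le k^{1/\delta}$, we construct a backbone on which the bound is tight up to a power of $\log k$. Tightness for $m$ polynomial in $k$ remains open.

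## 1. Introduction

Channel gating reduces the cost of a neural network by evaluating only a few of its channels, chosen according to the input or the task [1, 2]. MetaGater, due to Lin et al. [3], brings this idea to federated meta-learning. A cloud learns a backbone and a sparse meta-gating module from many nodes, and a target node then selects its own subnet and fine-tunes it.

That design rests on two premises: (1) different tasks need different subnets, and (2) a small common set of channels captures what matters across tasks. The theory in [3] concerns stationary points of the training objective and addresses neither. The two premises also pull against each other, which raises a quantitative question. *If every task is served by its own $k$ channels, how many channels does one shared mask need to be as accurate?*

Without an assumption on the tasks, the answer is all $m$: take orthogonal channels, and let each task equal one of them. However, the quadratic penalty that ties tasks to the meta-model in [3], and in biased regularization generally, corresponds to a Gaussian prior around a common model. We answer the question for such priors and for worst-case backbones. The difficulty is that channels can cancel. A group of channels may be useful together although each of its proper subsets is useless, so arguments that add one good channel at a time fail.

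Our contributions are as follows.

(1) **A shared mask of quadratic size suffices.** For Gaussian tasks, any backbone and any gate, some mask of at most $16k^2\ln(em/k)$ channels has no larger error than the gate (Theorem 1). Versions for sub-Gaussian and log-concave tasks follow from the same inequality.

(2) **One round finds a nearly as accurate mask.** For Gaussian tasks, the cloud can take the union of the masks of $O\big((k\ln\frac{em}{k}+\ln\frac1\epsilon)\ln\frac2\epsilon\big)$ random nodes. Its expected error is at most $1+\epsilon$ times that of the gate (Theorem 2).

(3) **The square is necessary.** For $k^\delta\le\ln m\le k^{1/\delta}$, there are a backbone and Gaussian tasks on which a binary gate has relative error $\epsilon$, while every shared mask of $k^2\ln m/(\ln k)^{O(1/\delta)}$ channels has relative error at least $1-\epsilon$ (Theorem 3). If the backbone may instead be retrained, $O(k\ln(em/k))$ channels always suffice for Gaussian tasks (Proposition 1).

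## 2. Related Work

**Channel gating and static pruning.** Lin et al. [3] compare gating with pruning experimentally. Baykal et al. [4] give approximation guarantees for sparsely activated networks. The closest result we know is due to Litvak and Tikhomirov [5, Proposition 7.1]. For a centered Gaussian vector and an *orthonormal* basis, they show that the best fixed $2k$ coordinates have at most $20$ times the error of the $k$ largest coordinates. The Mallat–Zeitouni problem [6, 5, 7] compares different orthonormal bases. We allow arbitrary, overcomplete and ill-conditioned channels, and Theorem 3 shows that the picture then changes by a polynomial factor. Proposition 1 is in the spirit of rate–distortion bounds for sparse approximation [8].

**Subset selection.** Two-stage submodular maximization [9] selects a small ground set from which each task picks $k$ elements. It assumes diminishing returns, which cancelling channels violate. Our upper bound uses volume sampling [10, 11]. Its analysis through a ridge resolvent, as in Lemma 2, is a known technique [12, 13]. The new step is to control the ridge parameter by the canonical correlations between a task and its gated approximation. The first phase of Theorem 2 adapts the randomized range finder [14].

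**Codes and sparse solutions.** Enforcing agreement between local labels by linear cancellation goes back to hardness reductions for sparse solutions and lattice problems [15, 16]. We combine that device with tensor products of the lossless expanders of Guruswami, Umans and Vadhan [17], whose linearity in characteristic two was used by Cheraghchi [18].

## 3. Methodology

### 3.1. Problem formulation

**Backbone network.** The channels $\phi_1,\dots,\phi_m$ are vectors in a real Hilbert space with norm $|\cdot|$. The main example is $L^2$ of the input distribution, where $\phi_j$ is the $j$-th feature computed by an arbitrary deep network. For $S\subseteq[m]$, let $V_S=\operatorname{span}\{\phi_j:j\in S\}$.

**Tasks and gates.** A task is a random vector $X$, such as the regression function of a random node. A *$k$-channel gate* is a random vector $Y$, jointly distributed with $X$, such that $Y\in V_S$ for a random mask $S$ with $|S|\le k$. Here $1\le k\le m$, and $X$ and $Y$ have finite second moments. The error of the gate is
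$$\mathcal E=\mathbb E|X-Y|^2 .$$
The gate may know $X$ exactly, use randomness, and choose arbitrary real weights.

**Shared masks.** A shared mask is a fixed set $T\subseteq[m]$ on which each task refits its weights. Its error is
$$\operatorname{err}(T)=\mathbb E\operatorname{dist}(X,V_T)^2 .$$

The model also describes input-dependent gating. Let $X$ be the output of a dense linear layer on a random input, and let $\phi_j$ be the outgoing weights of channel $j$. Then $T$ is a static subnet with retrained linear filters.

The component of $X$ orthogonal to $V_{[m]}$ adds the same constant to both errors. In the upper bounds we therefore assume $X\in V_{[m]}$, a space of dimension at most $m$.

### 3.2. Learning a shared mask in one round

**Algorithm 1: Federated mask union**

1. Draw $N$ independent nodes.
2. Each node $i$ runs its gate and sends its mask $S_i$ to the cloud.
3. The cloud returns $T=S_1\cup\dots\cup S_N$.

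The cloud receives no weights or data, and it needs no knowledge of the task distribution.

### 3.3. Fast adaptation at the target node

The target node fits output weights on $T$. Our guarantees concern the best such fit, but they also cover learning from few labels in the following setting.

Suppose that $X$ is Gaussian, that all nodes observe it at the same inputs with independent Gaussian noise, and that the gate is computed from these labels. The posterior mean $\hat X$ is then Gaussian and affine in the labels, and
$$\mathbb E|X-Y|^2=\mathbb E|X-\hat X|^2+\mathbb E|\hat X-Y|^2 .$$
The same identity holds with $Y$ replaced by the projection of $\hat X$ onto $V_T$. Theorem 1, applied to $\hat X$, thus gives a shared mask and an *affine* adaptation rule whose risk is at most that of the gate on the same data. This rule uses the prior.

## 4. Theoretical Analysis

We use either of two assumptions. Both hold for every Gaussian distribution, the first with $\sigma=1$.

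**Assumption 1.** For some $\sigma\ge1$, every linear functional $\xi$ of $X-\mathbb EX$ satisfies $\mathbb Ee^{\xi}\le\exp(\sigma^2\mathbb E\xi^2/2)$.

**Assumption 2.** The distribution of $X$ is log-concave.

Let $Z'$ be the centered and whitened version of $X$, and put $Z=(1,Z')$. Then $\mathbb EZZ^\top=I$ and $X=AZ$ for a matrix $A$. Write
$$B=\mathbb E\,YZ^\top,\qquad C=\mathbb E\,YY^\top .$$
We have $C\succeq BB^\top$, so the range of $B$ lies in that of $C$. Let $C^+$ be the pseudoinverse. Below, $c$ denotes an absolute constant that may change from line to line.

**Definition 1.** The *effective dimension* of the gate is $\rho=\operatorname{tr}(B^\top C^+B)$.

This is the sum of the squared canonical correlations between $Z$ and $Y$. It is small for any sparse gate, however the channels are conditioned. Put
$$\kappa=\Big(\sqrt k+\sqrt{2\ln\tbinom mk}\Big)^2\le6k\ln(em/k).$$

**Lemma 1.** Under Assumption 1, $\rho\le1+\sigma^2\kappa$. Under Assumption 2, $\rho\le1+c\,\kappa\ln^2(2m)$.

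Next, we select whole subnets instead of single channels, which preserves their cancellations. Let $d(\gamma)=\operatorname{tr}\,\gamma C(I+\gamma C)^{-1}$.

**Lemma 2.** For every $\gamma>0$, some subspace $F$ spanned by at most $\lceil d(\gamma)\rceil+1$ realizations of $Y$ satisfies
$$\mathbb E\operatorname{dist}(X,F)^2\le\operatorname{tr}A^\top(I+\gamma C)^{-1}A .$$

These two lemmas give the main upper bound.

**Theorem 1.** For every backbone, task distribution and $k$-channel gate, there is a mask $T$ with
$$\operatorname{err}(T)\le\mathcal E,\qquad |T|\le k\,(\lceil2\rho\rceil+1).$$
In particular, $|T|\le16\sigma^2k^2\ln(em/k)$ under Assumption 1, and $|T|\le c\,k^2\ln(em/k)\ln^2(2m)$ under Assumption 2.

The error is matched exactly, with no multiplicative or additive loss. One factor of $k$ in the size comes from keeping the original channels, as the next statement shows.

**Proposition 1.** Some subspace $F$ of dimension at most $\lceil\rho\rceil$, not necessarily spanned by channels, satisfies $\mathbb E\operatorname{dist}(X,F)^2\le\mathcal E$.

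The proof of Theorem 1 reweights the task distribution. For Gaussian tasks, plain sampling is nearly as good.

**Theorem 2.** Let $X$ be Gaussian and $0<\epsilon\le1$. For every backbone and $k$-channel gate, Algorithm 1 with
$$N\ge c\Big(k\ln\frac{em}k+\ln\frac1\epsilon\Big)\ln\frac2\epsilon$$
returns a mask of at most $kN$ channels with $\mathbb E\operatorname{err}(T)\le(1+\epsilon)\mathcal E$.

Finally, the size in Theorem 1 cannot be improved in general.

**Theorem 3.** Fix $\delta,\epsilon\in(0,1)$ and let $t=\lceil2/\delta\rceil+1$. For all sufficiently large $k$ and all $m$ with $k^\delta\le\ln m\le k^{1/\delta}$, there are $m$ channels and a centered Gaussian task $X$ with $\mathbb E|X|^2=1$ such that:

1. some $k$-channel gate, with all weights in $\{0,1\}$, has error at most $\epsilon$;
2. every mask with $|T|\le k^2\ln m/(\ln k)^{4t}$ has $\operatorname{err}(T)\ge1-\epsilon$.

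The channels can be realized as linear filters on isotropic inputs. Since $\delta$ is arbitrary, no bound of the form $O(k^{2-\eta}(\ln m)^{p})$ with fixed $\eta>0$ and $p$ holds for all backbones. This remains true if the shared mask is allowed any constant multiple of the gate's error.

In the construction, the gate encodes the task as a codeword of a tensor code and opens one channel for each line of that codeword. Each channel carries a large interfering component, and these components cancel only when crossing lines agree. Expansion then forces a shared mask to spend about $k$ channels on each dimension that it captures. The gate captures about $k\ln m$ dimensions, up to logarithmic factors.

## 5. Conclusion

For one gated layer, squared loss and Gaussian tasks, $O(k^2\log m)$ shared channels replace any gate that opens $k$, and one round of communication finds a mask that is nearly as accurate. Both premises of MetaGater thus have a precise form in this model. A small common set of channels always exists, and task-specific selection can still save a polynomial factor over it.

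Our lower bound uses a superpolynomially wide backbone whose channels nearly cancel. We have not determined the worst case for $m$ polynomial in $k$, and we do not treat gates in several interacting layers.

## References

[1] W. Hua, Y. Zhou, C. De Sa, Z. Zhang, G. E. Suh. Channel gating neural networks. NeurIPS, 2019.

[2] Y. Han et al. Dynamic neural networks: a survey. arXiv:2102.04906.

[3] S. Lin, L. Yang, Z. He, D. Fan, J. Zhang. MetaGater: fast learning of conditional channel gated networks via federated meta-learning. arXiv:2011.12511.

[4] C. Baykal, N. Dikkala, R. Panigrahy, C. Rashtchian, X. Wang. A theoretical view on sparsely activated networks. arXiv:2208.04461.

[5] A. E. Litvak, K. Tikhomirov. Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis. arXiv:1609.02126.

[6] S. Mallat, O. Zeitouni. A conjecture concerning optimality of the Karhunen–Loève basis in nonlinear reconstruction. arXiv:1109.0489.

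[7] M. Gao, Z. Ji, C. Liu. A correlation-gap bound for nonlinear Gaussian PCA. arXiv:2607.15035.

[8] A. K. Fletcher, S. Rangan, V. K. Goyal, K. Ramchandran. Denoising by sparse approximation: error bounds based on rate-distortion theory. EURASIP J. Appl. Signal Process., 2006.

[9] E. Balkanski, A. Krause, B. Mirzasoleiman, Y. Singer. Learning sparse combinatorial representations via two-stage submodular maximization. ICML, 2016.

[10] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.

[11] V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. SODA, 2012.

[12] M. Dereziński, R. Khanna, M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. NeurIPS, 2020.

[13] A. Belhadji, R. Bardenet, P. Chainais. Kernel interpolation with continuous volume sampling. ICML, 2020.

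[14] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. SIAM Review, 2011.

[15] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. JCSS, 1997.

[16] I. Dinur, G. Kindler, R. Raz, S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. Combinatorica, 2003.

[17] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. JACM, 2009.

[18] M. Cheraghchi. Applications of derandomization theory in coding. PhD thesis, EPFL, 2010.

[19] R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. Geometric Aspects of Functional Analysis, 2014.

[20] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.

## Appendix

## A. Auxiliary Lemmas

We use three known results.

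**Lemma 3** [19, 20]. Let $U$ be isotropic and log-concave in $\mathbb R^n$, and let $G$ be standard Gaussian. Every seminorm satisfies $\mathbb E\|U\|^2\le c\ln^2(2n)\,\mathbb E\|G\|^2$.

Indeed, [19] gives $\mathbb E\|U\|\le c\,\tau_n\sqrt{\ln(2n)}\,\mathbb E\|G\|$, where $\tau_n$ is the supremum of $\|\mathbb E\langle U,\theta\rangle UU^\top\|_F$ over such $U$ and unit vectors $\theta$. The Poincaré inequality for quadratic forms bounds $\tau_n^2$ by four times the worst Poincaré constant, which is $O(\ln(2n))$ by [20]. Borell's lemma passes to second moments.

**Lemma 4** [14, Proposition 10.4]. Let $G$ be a $J\times(J+p)$ standard Gaussian matrix with $p\ge4$. For $x\ge1$,
$$\mathbb P\Big(\|G^+\|\ge\frac{e\sqrt{J+p}}{p+1}\,x\Big)\le x^{-(p+1)} .$$
In particular, $\mathbb E\|G^+\|^2\le c/J$ when $p=J\ge4$.

**Lemma 5** [17, Theorem 3.3, with $h=2$]. Let $P$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$. For a polynomial $f$ of degree less than $n$ and $y\in\mathbb F_q$, define
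$$\pi_y(f)=\big((f^{2^i}\bmod P)(y)\big)_{i=0}^{r-1}\in\mathbb F_q^{\,r}.$$
Every set $\mathcal F$ of at most $2^r$ such polynomials satisfies $\sum_y|\pi_y(\mathcal F)|\ge(q-(n-1)r)\,|\mathcal F|$.

## B. Proof of Lemma 1

Let $\hat Z=B^\top C^+Y$. Expanding the square gives $\mathbb E|Z-\hat Z|^2=\mathbb E|Z|^2-\rho$.

The vector $\hat Z$ lies in the span of at most $k$ of the fixed vectors $B^\top C^+\phi_j$. For $|S|=k$, let $P_S$ be the orthogonal projection onto the span of those indexed by $S$. Then $|Z-\hat Z|^2\ge|Z|^2-\max_S|P_SZ|^2$, and hence $\rho\le\mathbb E\max_S|P_SZ|^2$.

Any subspace of dimension at most $k$ is contained in the sum of the first coordinate axis and its own projection onto the remaining coordinates. Therefore
$$\max_S|P_SZ|^2\le1+\max_S|P'_SZ'|^2\tag{1}$$
for some $\binom mk$ fixed orthogonal projections $P'_S$ of rank at most $k$.

Suppose Assumption 1 holds. Let $0<x<1$, put $\lambda=x/(2\sigma^2)$, and let $G$ be an independent standard Gaussian vector. Then
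$$\mathbb Ee^{\lambda|P'_SZ'|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle P'_SG,Z'\rangle}\le\mathbb Ee^{x|P'_SG|^2/2}\le(1-x)^{-k/2}.\tag{2}$$
By Jensen's inequality and $-\ln(1-x)\le x/(1-x)$,
$$\mathbb E\max_S|P'_SZ'|^2\le\sigma^2\Big(\frac{2\ln\binom mk}{x}+\frac k{1-x}\Big).$$
The infimum over $x$ is $\sigma^2\kappa$.

Under Assumption 2, apply Lemma 3 to the seminorm $\max_S|P'_Sz|$, in dimension at most $m$, and use the Gaussian bound just proved. ∎

## C. Proof of Lemma 2

Let $s=\lceil d(\gamma)\rceil$. If $\operatorname{rank}C\le s+1$, choose realizations that span the range of $C$. This suffices, because the projection onto $\ker C$ is at most $(I+\gamma C)^{-1}$. Assume from now on that $\operatorname{rank}C>s+1$, so that $s\ge1$.

Work in an eigenbasis of $C$, with eigenvalues $\mu_i$. Let $e_j$ be their $j$-th elementary symmetric polynomial, and let $e_j^{(i)}$ be the same polynomial with $\mu_i$ omitted. Thus $e_j=e_j^{(i)}+\mu_ie_{j-1}^{(i)}$.

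Take independent copies $Y_1,\dots,Y_j$ of $Y$ and put $\omega=Y_1\wedge\dots\wedge Y_j$. By independence, $\mathbb E\,\omega\omega^\top=j!\,\wedge^jC$. Consequently, for every fixed $x$,
$$\mathbb E|\omega|^2=j!\,e_j,\qquad\mathbb E|\omega\wedge x|^2=j!\sum_ix_i^2\,e_j^{(i)} .$$
Reweight the law of the tuple by $|\omega|^2$, and let $F$ be its span. Since $|\omega\wedge x|=|\omega|\operatorname{dist}(x,F)$, the reweighted law satisfies
$$\mathbb E\operatorname{dist}(x,F)^2=\sum_ix_i^2\,e_j^{(i)}/e_j .\tag{3}$$

Put $\gamma'=e_s/e_{s+1}$. The sequence $(e_j^{(i)})_j$ is log-concave by Newton's inequalities. Also $\gamma'$ is a weighted mediant of two of its consecutive ratios, so
$$e_{s-1}^{(i)}/e_s^{(i)}\le\gamma'\le e_s^{(i)}/e_{s+1}^{(i)} .$$
The left inequality gives
$$s=\sum_i\frac{\mu_ie_{s-1}^{(i)}}{e_s}\le\sum_i\frac{\gamma'\mu_i}{1+\gamma'\mu_i}=d(\gamma').$$
Since $d$ is strictly increasing and $s\ge d(\gamma)$, we have $\gamma'\ge\gamma$. The right inequality then gives $e_{s+1}^{(i)}/e_{s+1}\le1/(1+\gamma\mu_i)$.

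Apply (3) with $j=s+1$ to each column of $A$ and sum. The claimed bound holds on average over $F$, so it holds for some realization. ∎

## D. Proofs of Theorem 1 and Proposition 1

**Theorem 1.** Let $\nu=\operatorname{tr}(C-BB^\top)\ge0$. Expanding the square gives
$$\mathcal E=\|A-B\|_F^2+\nu .\tag{4}$$

There are two degenerate cases. If $\rho=0$, then $B=0$ and the empty mask suffices. If $\nu=0$, then $C=BB^\top$ and $\rho=\operatorname{rank}C$. In that case $\rho$ realizations of $Y$ span the range of $B$, and their masks give error at most $\|A-B\|_F^2$.

Otherwise, choose $\gamma=\rho/\nu$. For every vector $x$,
$$x^\top(I+\gamma C)^{-1}x=\min_{y\in\operatorname{range}C}\big(|x-y|^2+\gamma^{-1}y^\top C^+y\big).$$
Apply this to each column of $A$, taking for $y$ the corresponding column of $B$. By (4),
$$\operatorname{tr}A^\top(I+\gamma C)^{-1}A\le\|A-B\|_F^2+\rho/\gamma=\mathcal E .$$

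To bound the size, split $C=BB^\top+(C-BB^\top)$. We have $\gamma(I+\gamma C)^{-1}\preceq C^+$ on the range of $C$, and $(I+\gamma C)^{-1}\preceq I$. Hence
$$d(\gamma)\le\operatorname{tr}(B^\top C^+B)+\gamma\nu=2\rho .$$
Lemma 2 supplies at most $\lceil2\rho\rceil+1$ realizations of $Y$. Let $T$ be the union of their masks. The two stated size bounds follow from Lemma 1. ∎

**Proposition 1.** The matrix $R=B^\top C^+B$ satisfies $0\preceq R\preceq I$ and $\operatorname{tr}R=\rho$. Minimizing over linear maps $H$ gives
$$\mathcal E\ge\min_H\mathbb E|X-HY|^2=\operatorname{tr}A(I-R)A^\top .$$
By Ky Fan's principle, the right side is at least the sum of all but the $\lceil\rho\rceil$ largest eigenvalues of $AA^\top=\mathbb EXX^\top$. Take $F$ to be the span of the corresponding leading eigenvectors. ∎

## E. Proof of Theorem 2

Let $F_i$ be the span of the outputs of the first $i$ nodes, and put $\Phi_i=\mathbb E_X\operatorname{dist}(X,F_i)^2$. Since $F_N\subseteq V_T$, it suffices to bound $\mathbb E\Phi_N$. This quantity is nonincreasing in $N$.

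**Phase 1: a constant factor.** Let $J=\max(4,\lceil1+\kappa\rceil)$. By Proposition 1, all but the $J$ largest eigenvalues of $\operatorname{Cov}X$ sum to at most $\mathcal E$. For two independent nodes $(X,Y)$ and $(X',Y')$, we can therefore write
$$X-X'=A_1g+\zeta,\qquad g\sim N(0,I_J),\qquad\mathbb E|\zeta|^2\le2\mathcal E,$$
padding $A_1$ with zero columns if necessary. The difference of the two gate errors has second moment at most $2\mathcal E$. Thus $Y-Y'=A_1g+\Delta$ with $\mathbb E|\Delta|^2\le8\mathcal E$.

Take $2J+1$ independent pairs. Collect their vectors $g_i$ and $\Delta_i$ as the columns of matrices $G$ and $H$, and let $F$ be the span of their outputs. The columns of $(A_1G+H)G^+=A_1+HG^+$ lie in $F$.

Deleting column $i$ of $G$ gives a matrix $G_{-i}$ that is independent of $\Delta_i$ and satisfies $\|G^+\|\le\|G_{-i}^+\|$. For a fresh $g$, Lemma 4 yields
$$\mathbb E\operatorname{dist}(A_1g,F)^2\le\mathbb E\|HG^+\|_F^2\le\sum_i\mathbb E|\Delta_i|^2\,\mathbb E\|G_{-i}^+\|^2\le c\,\mathcal E .$$
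Add one more node $(X_0,Y_0)$. For a fresh task $X$,
$$\operatorname{dist}(X,F+\mathbb RY_0)\le\operatorname{dist}(X-X_0,F)+|X_0-Y_0| .$$
Therefore $\mathbb E\Phi_{4J+3}\le c_0\mathcal E$ for an absolute constant $c_0\ge1$.

**Phase 2: geometric decrease.** Condition on $F_i$, and let $R$ be the projection onto $F_i^\perp$. For the next node $(X,Y)$, put $u=RY/|RY|$, or $u=0$ if $RY=0$. Adding this node gives
$$\Phi_{i+1}=\Phi_i-|A^\top u|^2 .$$
Also $|X-Y|^2\ge|RX-RY|^2\ge|RX|^2-\langle X,u\rangle^2$, so
$$\Phi_i-\mathcal E\le\mathbb E\langle X,u\rangle^2 .\tag{5}$$

The vector $A^\top u$ lies in the span of at most $k$ of the vectors $A^\top R\phi_j$, which are fixed under our conditioning. Let $P_S$ be the projections onto these spans, and let $\chi=\max_S|P_SZ|^2$. Then
$$\langle X,u\rangle^2=\langle Z,A^\top u\rangle^2\le\chi\,|A^\top u|^2 .$$

Put $\eta=\epsilon^2/48$ and $K=1+4\ln\big(\binom mk2^{k/2}/\eta\big)$. By (1), by (2) with $x=1/2$, and by Markov's inequality, $\mathbb P(\chi>K)\le\eta$. On that event we use $\langle X,u\rangle^2\le|RX|^2$. Gaussianity gives $\mathbb E|RX|^4\le3\Phi_i^2$. Hence (5) and Cauchy–Schwarz imply
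$$\Phi_i-\mathcal E\le K\,\mathbb E|A^\top u|^2+(\epsilon/4)\Phi_i .$$

With $\mathcal E'=\mathcal E/(1-\epsilon/4)$, removing the conditioning gives
$$\mathbb E\Phi_{i+1}-\mathcal E'\le\Big(1-\frac{1-\epsilon/4}K\Big)(\mathbb E\Phi_i-\mathcal E').$$
After $\lceil2K\ln(2c_0/\epsilon)\rceil$ further nodes, the expected error is at most $\mathcal E'+\epsilon\mathcal E/2\le(1+\epsilon)\mathcal E$. ∎

## F. Proof of Theorem 3

Let $q$ be a power of two and $r$ a positive integer, with
$$n=\lfloor q/(8tr^2)\rfloor\ge1 .$$
Their values are fixed in Step 5. Squaring is additive in characteristic two, so the maps of Lemma 5 are $\mathbb F_2$-linear maps
$$\pi_y:\mathbb F_2^a\to\mathbb F_2^b,\qquad a=n\log_2q,\quad b=r\log_2q .$$
The joint map $(\pi_y)_y$ is injective, because it includes all evaluations of a polynomial of degree less than $q$.

**Step 1: few collisions.** A *label* is a $p$-tuple of elements of $\mathbb F_2^a$, on which $\pi_y$ acts componentwise. A member of a set of labels *collides at* $y$ if another member has the same image under $\pi_y$.

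*Claim.* For every $p$, each nonempty set $\mathcal F$ of at most $2^r$ labels has a member that collides at no more than $4nr\log_2|\mathcal F|\le q/(2t)$ positions.

First consider a set $\mathcal H\subseteq\mathbb F_2^a$ with $2\le|\mathcal H|\le2^r$. At position $y$, at most $2(|\mathcal H|-|\pi_y(\mathcal H)|)$ members collide. By Lemma 5, the total over all positions is at most $2nr|\mathcal H|$. So more than half of the members, and hence at least two, collide at no more than $4nr$ positions.

Now induct on $|\mathcal F|$, the singleton case being trivial. Choose a component that is not constant on $\mathcal F$, and let $\mathcal H$ be its set of values. One of the two values just found is taken by a subset $\mathcal F'$ with $|\mathcal F'|\le|\mathcal F|/2$. A member of $\mathcal F'$ collides with labels outside $\mathcal F'$ at no more than $4nr$ positions. The induction hypothesis for $\mathcal F'$ proves the claim.

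**Step 2: the backbone.** Fix $h=h(\epsilon)$ and a quantizer $Q$ with $2^h$ levels such that $\mathbb E(g-Q(g))^2\le\epsilon$ for $g\sim N(0,1)$. Let $v$ be a positive integer and $w=hv$. A *message* is a tensor
$$\Xi\in(\mathbb F_2^a)^{\otimes t}\otimes\mathbb F_2^w .$$
At a *cell* $y\in\mathbb F_q^t$, its *symbol* is $\Xi_y=(\pi_{y_1}\otimes\dots\otimes\pi_{y_t}\otimes I)\Xi$.

The grid $\mathbb F_q^t$ has $k_1=tq^{t-1}$ axis-parallel lines. For a line $\ell$ in direction $i$, define $\Xi_\ell$ by applying the maps $\pi_{y_j}$ in the fixed coordinates $j\ne i$ only. This is a label with $p=b^{t-1}w$ components, and $\pi_{y_i}(\Xi_\ell)=\Xi_y$ for every $y\in\ell$.

There is one channel for each pair $(\ell,f)$ of a line and a label, so there are $k_12^{ap}$ channels. For real weights $\beta$ on the channels, a cell $y$ and a symbol $s$, define the *marginal*
$$\mu_y^i(s)=\sum_{f:\ \pi_{y_i}(f)=s}\beta(\ell_i(y),f),$$
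where $\ell_i(y)$ is the line through $y$ in direction $i$. Let $\mathcal J\beta$ be the vector of all differences $\mu_y^1(s)-\mu_y^i(s)$. Call $\beta$ *consistent* if $\mathcal J\beta=0$, and in that case write $\mu_y$ for the common marginal.

A tensor power of an injective linear map is injective. We can therefore choose $a^t$ of the $w$-bit words that appear in the symbols so that the map from $\Xi$ to these words is a bijection. Split each chosen word into $v$ blocks of $h$ bits. This gives $D=a^tv$ blocks. Block $j$ lies in a fixed cell $y(j)$. For a symbol $s$ at that cell, let $\operatorname{dec}_j(s)$ be the quantizer level indexed by the block. Define $\mathcal O\beta\in\mathbb R^D$ by
$$(\mathcal O\beta)_j=\sum_s\mu^1_{y(j)}(s)\operatorname{dec}_j(s).$$

The channel vectors are the columns of the linear map $\beta\mapsto(\mathcal O\beta,\Gamma\mathcal J\beta)$, where $\Gamma>0$ will be large. The task is $X=(g,0)$ with $g\sim N(0,I_D)$.

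**Step 3: the gate.** Given $g$, choose the message $\Xi$ whose blocks encode $Q(g_1),\dots,Q(g_D)$. Open the $k_1$ channels $(\ell,\Xi_\ell)$, each with weight one. All marginals at a cell $y$ equal the point mass at $\Xi_y$. The output is therefore $((Q(g_j))_j,0)$, and the error is at most $\epsilon D$.

**Step 4: shared masks.** Fix a mask $T$ with $|T|\le2^r$, and let $W$ be the space of consistent weights supported on $T$. We show that
$$\dim\mathcal O(W)\le2|T|/k_1 .\tag{6}$$

Choose $y_1,\dots,y_t$ independently and uniformly from $\mathbb F_q$. The *$j$-th slice* is the set of cells whose first $j$ coordinates are $y_1,\dots,y_j$. Let $U_j$ be the image of $W$ under the map that records all marginals in this slice. The map $\mathcal O$ factors through the marginals, so $\dim\mathcal O(W)\le\dim U_0$.

Condition on $y_1,\dots,y_j$, where $0\le j<t$. The lines in direction $j+1$ partition the $j$-th slice. Let $W_j$ be the space obtained by restricting the weights in $W$ to the channels on these lines. These weights determine all marginals in the slice, so $\dim W_j\ge\dim U_j$.

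Order the channels of $T$ on these lines, one line after another. Within a line, repeatedly list and remove the label supplied by Step 1. Each channel then collides with *later* channels of its own line at no more than $q/(2t)$ positions.

Choose an echelon basis of $W_j$, so that the basis vectors have distinct first nonzero channels. Call a basis vector *good* if its first nonzero channel does not collide, at position $y_{j+1}$, with a later channel of the same line. Each basis vector is good with probability at least $1-1/(2t)$.

Consider a nonzero combination of good vectors. Its first nonzero channel $(\ell,f)$ is that of one of these vectors. At the cell where $\ell$ meets the $(j+1)$-th slice, the marginal of the symbol $\pi_{y_{j+1}}(f)$ equals the weight of $(\ell,f)$. Indeed, earlier channels have weight zero, and later channels on $\ell$ have different symbols. This marginal is nonzero, so the good vectors have linearly independent images in $U_{j+1}$. Hence
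$$\mathbb E[\dim U_{j+1}\mid y_1,\dots,y_j]\ge\Big(1-\frac1{2t}\Big)\dim U_j ,$$
and iterating gives $\mathbb E\dim U_t\ge\frac12\dim U_0$.

The last slice is one uniformly random cell. For any line through it, $\dim U_t$ is at most the number of channels of $T$ on that line. A uniformly random line contains $|T|/k_1$ such channels on average. This proves (6).

As $\Gamma\to\infty$, the quantity
$$\operatorname{dist}(X,V_T)^2=\min_{\operatorname{supp}\beta\subseteq T}\big(|g-\mathcal O\beta|^2+\Gamma^2|\mathcal J\beta|^2\big)$$
increases to $\operatorname{dist}(g,\mathcal O(W))^2$. To see this, note that the component of a minimizer orthogonal to $W$ has norm $O(|g|/\Gamma)$. By monotone convergence, $\operatorname{err}(T)\to D-\dim\mathcal O(W)$. There are finitely many masks, so one sufficiently large $\Gamma$ ensures that
$$\operatorname{err}(T)\ge(1-\epsilon)D\qquad\text{whenever}\quad|T|\le\min(2^r,\ \epsilon k_1D/4).\tag{7}$$

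**Step 5: parameters.** In this step, implied constants depend only on $\delta$ and $\epsilon$. Let $q$ be the largest power of two with $tq^{t-1}\le k$. Then $k/2^{t-1}\le k_1\le k$ and $q\le k^{\delta/2}$.

Set $r=\lceil\log_2(k^2\ln m)\rceil$, which is $O(\ln k)$ because $\ln m\le k^{1/\delta}$. For large $k$,
$$n\ge1,\qquad a=\Omega(q/\ln^2k),\qquad a\le q,\qquad b=O(\ln^2k).$$
Choose
$$v=\Big\lfloor\frac{\log_2(m/k)}{a\,b^{t-1}h}\Big\rfloor .$$
Since $\ln m\ge k^\delta$, we have $v\ge1$ for large $k$. The number of channels is $k_12^{ab^{t-1}hv}\le m$, and we pad with zero channels to reach $m$. Finally,
$$D=a^tv=\Omega\Big(\frac{a^{t-1}\ln m}{b^{t-1}}\Big)=\Omega\Big(\frac{k\ln m}{(\ln k)^{4(t-1)}}\Big).$$
For large $k$, every mask with $|T|\le k^2\ln m/(\ln k)^{4t}$ therefore satisfies the condition in (7). Dividing the task and all channels by $\sqrt D$ completes the proof. ∎
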